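\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bL}{\mathbb L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\lam}{\lambda}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Distortion of structured backward errors by linearizations of $H$-palindromic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We ask whether a regular $n\times n$ $H$-palindromic matrix polynomial $P$ of degree $m\ge2$ has a single structured linearization that reproduces the structured backward errors of all its approximate eigenpairs, from above and from below. We call the quotient of the best constants in the two bounds the distortion. For the best $H$-palindromic linearization in $\bL_1(P)$, with the standard correspondence of eigenvectors, the worst-case distortion has exact order $\sqrt m$ if $m$ is odd and $\sqrt m\,n^2$ if $m$ is even. For even $m$, a worst-case distortion of order $n^2$ cannot be avoided by any $H$-palindromic pencil, of any size, with any continuous correspondence of eigenvectors. Two linearizations, each used on a half-plane, remove the dependence on $n$.

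\medskip\noindent{\bf Keywords.} Structured backward error, palindromic matrix polynomial, structured linearization, sign characteristic

\medskip\noindent{\bf AMS subject classification:} 65F15, 15A18, 15A22, 65F35.

\section{Introduction}

A pair $(\lam,x)\in\C\times\C^n$ with $x\neq0$ is an eigenpair of $P(z)=\sum_{j=0}^mz^jA_j$, $A_j\in\C^{n\times n}$, if $P(\lam)x=0$. The polynomial is $H$-palindromic if $A_j^H=A_{m-j}$ for all $j$. The structured backward error $\eta^\bS(\lam,x,P)$ of an approximate eigenpair is then the norm of the smallest $H$-palindromic perturbation that makes the pair exact. Formulas for it are due to Adhikari \cite{A} and to Li, Lin and Wang \cite{LLW}. The version without eigenvectors is treated in \cite{BKMS}.

In computations $P$ is replaced by an $H$-palindromic pencil $L$, for instance one from the space $\bL_1(P)$ \cite{MMMM}, and $x$ is represented by $\Lambda_{m-1}\otimes x$, where $\Lambda_{m-1}=[\lam^{m-1},\dots,\lam,1]^T$. The effect on unstructured backward errors was analyzed in \cite{HLT}. Adhikari \cite{A}, and Adhikari and Alam \cite{AA} for other structures, looked for pencils that do not enlarge the structured errors by much. In the $H$-palindromic case \cite{A} obtains
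$$\eta^\bS(\lam,\Lambda_{m-1}\otimes x,L)\le\sqrt2\,\eta^\bS(\lam,x,P)\qquad\text{for }|\lam|=1$$
whenever the ansatz vector of $L$ has unit norm. For $|\lam|\ne1$ it suggests solving two pencils and comparing the results.

To draw a conclusion about $P$ from a small error for $L$, we need the opposite inequality as well. This leads to our question. \emph{Can one structured pencil satisfy
\begin{equation}\label{two}
\alpha\,\eta^\bS(\lam,x,P)\le\eta^\bS(\lam,Z(\lam,x),L)\le\beta\,\eta^\bS(\lam,x,P)
\end{equation}
for all $\lam\ne0$ and all unit $x$, with $\beta/\alpha$ of modest size?} Here $Z(\lam,x)$ is the vector that represents $x$. We call the least possible $\beta/\alpha$ the distortion. It is unchanged when $P$ or $L$ is rescaled.

The answer depends on the parity of $m$. For regular $P$ and $Z=\Lambda_{m-1}\otimes x$, the best $H$-palindromic linearization in $\bL_1(P)$ has worst-case distortion of exact order $\sqrt m$ for odd $m\geq3$, and $\sqrt m\,n^2$ for even $m$. The upper bounds involve no condition number of $P$ or of its coefficients. For even $m$ and $n\ge100$ we construct one regular $P$ for which \emph{every} $H$-palindromic pencil, of any size and with any continuous $Z$, has distortion at least $n^2/1000$. Like those in \cite{A}, our upper bounds concern the vectors $\Lambda_{m-1}\otimes x$, and not arbitrary approximate eigenvectors of $L$.

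Parity is known to matter for structured linearizations. Palindromic companion forms exist in odd degree \cite{DDM}, and Dopico, P\'erez and Van Dooren \cite{DPV} proved global structured backward stability for odd degree. The odd case of our result is therefore expected. The known obstructions in even degree concern the existence of structured linearizations, or the preservation of the sign characteristic \cite{BDF,MNTX}. A regular $H$-palindromic polynomial always has a structured linearization \cite{MMMM}, and we know of no earlier lower bound on backward errors that holds for all pencils.

Our lower bound borrows an idea from the theory of sign characteristics: in odd degree, the Hermitian function attached to a palindromic polynomial changes sign after one turn around the unit circle (see \cite{BN}). We apply it along a closed path of approximate eigenpairs. The upper bound rests on a result that may be of independent use. On some disc of radius $1/(2000mn^2)$ in the variable $-i\log z$, a regular $H$-palindromic polynomial of even degree is, up to a power of $z$, congruent to a constant matrix by a holomorphic matrix close to $I$. The order of this radius is optimal.

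Section~\ref{s2} proves the congruence theorem. Section~\ref{s3} compares structured with unstructured backward errors and constructs the extremal polynomial. Section~\ref{s4} treats linearizations. Two scalar lemmas are placed in the appendix.

\section{Palindromic matrix polynomials near the unit circle}\label{s2}

We write $\bS$ for the $H$-palindromic polynomials of the size and degree under discussion, allowing the leading coefficient to vanish. Multiplication by $i$ maps $\bS$ isometrically onto the $H$-anti-palindromic polynomials, so all results carry over to that class. Regular means $\det P\not\equiv0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

Throughout, $\lam=e^{i\zeta}$ and $\zeta=\theta+is$. To $P\in\bS$ of degree $m$ and to a pencil $L\in\bS$ we attach the entire functions
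$$F(\zeta):=e^{-im\zeta/2}P(e^{i\zeta}),\qquad G(\zeta):=e^{-i\zeta/2}L(e^{i\zeta}).$$
Then $F(\overline\zeta)=F(\zeta)^H$ and $G(\overline\zeta)=G(\zeta)^H$, so both are Hermitian on $\R$. Also
\begin{equation}\label{per}
F(\zeta+2\pi)=(-1)^mF(\zeta),\qquad G(\zeta+2\pi)=-G(\zeta).
\end{equation}

\begin{theorem}\label{cong}
Let $P\in\bS$ be regular, of size $n$ and even degree $m=2k\geq2$. Set $\rho:=1/(2000mn^2)$. There is a set $\Omega\subset[0,2\pi)$ of measure at least $\pi/2$ such that, for each $\omega\in\Omega$, some holomorphic matrix function $T$ on the disc $|\zeta-\omega|\le\rho$ satisfies
$$F(\zeta)=T(\overline\zeta)^HF(\omega)T(\zeta),\qquad\|T(\zeta)-I\|\le1/3.$$
\end{theorem}

\pf We use standard properties of subharmonic functions \cite{R}. Let $\wedge^j$ denote the $j$-th compound matrix, and put
$$u_j(\zeta):=\log\|\wedge^jF(\zeta)\|\quad(j=1:n),\qquad J:=\sum_{j=1}^njk,\qquad\delta:=10^{-3},\qquad\rho_0:=\delta/J.$$
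Each $u_j$ is subharmonic and $2\pi$-periodic, and $u_j(\overline\zeta)=u_j(\zeta)$. It is integrable over a period on every horizontal line, because $u_j\ge(j/n)\log|\det F|$. Note that $J\le mn^2/2$, so $\rho\le\rho_0/4$.

\emph{Step 1: harmonic majorants.} Let $\cP_s$ be the Poisson kernel of radius $e^{-s}$, and define
$$h_j(\theta+is):=(\cP_s*u_j)(\theta)+jks,\qquad s>0.$$
The function $\log\|\wedge^jP(z)\|$ is subharmonic on $\C$ and equals $u_j(\zeta)-jks$ at $z=e^{i\zeta}$. Poisson's inequality on the unit disc gives $u_j(\theta\pm is)\le h_j(\theta+is)$. On the disc $|z|\le e^s$ it gives
$$u_j(\theta)\le\big(\cP_s*u_j(\cdot-is)\big)(\theta)+jks\le h_j(\theta+2is).$$
Convolving the outer inequality with Poisson kernels shows that $h_j$ is nondecreasing in $s$. Hence
\begin{equation}\label{maj}
u_j(\theta+is)\le h_j(\theta+i\rho_0)\qquad\text{for }|s|\le\rho_0.
\end{equation}
Write $\cP_s*u_j=\re\Phi_j(z)$ with $\Phi_j$ holomorphic in $|z|<1$. Then
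$$g_j:=\partial_sh_j+i\partial_\theta h_j=jk-z\Phi_j'(z).$$
This function is holomorphic in $z$, equals $jk$ at $z=0$, and has positive real part by the monotonicity of $h_j$.

\emph{Step 2: choice of $\omega$.} Consider the conditions
\begin{enumerate}
\item[(a)] $|g_j(\omega+i\rho_0)|<8J$ for $j=1:n$;
\item[(b)] $\sum_j\big(h_j(\omega+i\rho_0)-u_j(\omega)\big)\le4\delta$;
\item[(c)] $\sum_j\big(\overline u_j(\omega)-u_j(\omega)\big)\le4\delta$, where $\overline u_j(\omega)$ is the mean of $u_j$ on $|\zeta-\omega|=\rho_0$.
\end{enumerate}
For (a) we use Kolmogorov's weak-type argument. The function $\re\big(g_j/(8J+g_j)\big)$ is nonnegative, is at least $1/2$ where $|g_j|\ge8J$, and has mean $jk/(8J+jk)$ on each horizontal line. So (a) fails for at most the fraction $\sum_j2jk/(8J)=1/4$ of all $\omega$.

The summands in (b) and (c) are nonnegative. By (\ref{maj}) and Fubini's theorem, both sums have mean at most $J\rho_0=\delta$ with respect to $\omega$. By Markov's inequality, each of (b) and (c) fails for at most a quarter of all $\omega$.

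Let $\Omega$ consist of the remaining $\omega$, without the finitely many at which $F(\omega)$ is singular. Fix $\omega\in\Omega$. The Schwarz--Pick lemma gives $|dg_j/d\zeta|\le|g_j|/s$. So (a) implies $|g_j(\theta+i\rho_0)|\le8eJ$ for $|\theta-\omega|\le\rho_0$. Together with (\ref{maj}) and (b), this yields
\begin{equation}\label{grow}
u_j(\zeta)\le u_j(\omega)+(4+8e)\delta\le u_j(\omega)+26\delta\qquad\text{for }|\zeta-\omega|\le\rho_0.
\end{equation}

\emph{Step 3: the pivots.} After a constant unitary congruence, $F(\omega)$ is diagonal, with entries ordered by decreasing modulus. Let $p_j(\zeta)$ be the leading principal minors of $F(\zeta)$, with $p_0=1$. Then $|p_j|\le e^{u_j}$, with equality at $\omega$. Put $\varphi_j:=p_j/p_j(\omega)$. By (\ref{grow}) and the Borel--Carath\'eodory inequality,
\begin{equation}\label{phi}
|\varphi_j(\zeta)-1|\le2(e^{26\delta}-1)<0.06\qquad\text{for }|\zeta-\omega|\le\rho_0/2.
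\end{equation}
In particular no $p_j$ vanishes on this disc. So we have there
$$F(\zeta)=U(\overline\zeta)^H\,\diag\big(p_j(\zeta)/p_{j-1}(\zeta)\big)\,U(\zeta),$$
with $U$ holomorphic and unit upper triangular. For real $\zeta$ this is the usual factorization of a Hermitian matrix, and it extends by analyticity.

\emph{Step 4: the triangular factor.} Let $\ell_j$ be row $j$ of $U-I$. For $l>j$, the product $p_jU_{jl}$ is the minor of $F$ in rows $1,\dots,j$ and columns $1,\dots,j-1,l$. These minors and $p_j$ lie in one row of $\wedge^jF$. Therefore
$$|p_j|^2(1+\|\ell_j\|^2)\le e^{2u_j}.$$
Take logarithms and average over $|\zeta-\omega|=\rho_0/2$. The mean of $\log|p_j|$ is $u_j(\omega)$, and the mean of $u_j$ is at most $\overline u_j(\omega)$. By (c), the nonnegative subharmonic function $V:=\sum_j\log(1+\|\ell_j\|^2)$ has mean at most $8\delta$ on that circle. Poisson's inequality gives $V\le24\delta$ for $|\zeta-\omega|\le\rho_0/4$. On this disc
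$$\|U-I\|^2\le\sum_j\|\ell_j\|^2\le e^{V}-1\le e^{24\delta}-1<0.16^2.$$

Finally, put $T:=\diag\big((\varphi_j/\varphi_{j-1})^{1/2}\big)\,U$, with principal square roots. These roots are real for real $\zeta$, which gives the congruence. By (\ref{phi}) they lie within $0.13$ of $1$. Thus $\|T-I\|\le1.13\cdot1.16-1<1/3$. \eop

\section{Structured backward error of approximate eigenpair}\label{s3}

As in \cite{A}, let $\nrm P_M:=(\sum_j\|A_j\|_M^2)^{1/2}$, where $M=F$ indicates the Frobenius norm and $M=2$ the spectral norm. For $P\in\bS$ and $x\ne0$, let
$$\eta^\bS_M(\lam,x,P):=\min\{\nrm{\Delta P}_M:\ \Delta P\in\bS,\ P(\lam)x+\Delta P(\lam)x=0\}.$$
Dropping the condition $\Delta P\in\bS$ defines $\eta(\lam,x,P)$, which does not depend on $M$. All results below hold for both values of $M$.

\subsection{Comparison with the unstructured backward error}

For degree $m\geq1$ put $w_j:=j-m/2$, $j=0:m$, and
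$$N_m^2:=\sum_je^{-2w_js},\qquad S_m^2:=\sum_j\sinh^2(w_js),\qquad\kappa_m^2:=\sum_jw_j^2=\frac{m(m+1)(m+2)}{12}.$$
For a unit vector $x$ put $r:=F(\zeta)x$ and $f:=x^Hr$. The standard formula for the unstructured error reads $\eta=\|r\|/N_m$. Define
\begin{equation}\label{nu}
\nu_P(\zeta,x):=\max\Big\{\frac{\|r\|}{N_m},\ \frac{|\im f|}{S_m}\Big\}.
\end{equation}
When $s=0$ we have $\im f=0$, and terms with denominator $S_m$ are omitted. The next lemma is a convenient form of the known formulas \cite{A,LLW}. We include its short proof.

\begin{lemma}\label{be}
For $P\in\bS$ we have $\nu_P(\zeta,x)\le\eta^\bS_M(\lam,x,P)\le\sqrt3\,\nu_P(\zeta,x)$.
\end{lemma}

\pf Write the coefficients of $\Delta P$ as $e^{-iw_j\theta}B_j$. The constraints become $B_j^H=B_{m-j}$ and $\sum_je^{-w_js}B_jx=-r$. They imply $\im f=\sum_j\sinh(w_js)\,\im(x^HB_jx)$. Two applications of the Cauchy--Schwarz inequality give $\nu_P\le\nrm{\Delta P}_2\le\nrm{\Delta P}_F$.

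Conversely, let $r_\perp:=r-fx$ and $C_m^2:=\sum_j\cosh^2(w_js)\ge N_m^2/2$. The matrices
$$B_j:=\Big(-\frac{\cosh(w_js)\,\re f}{C_m^2}+i\,\frac{\sinh(w_js)\,\im f}{S_m^2}\Big)xx^H-\frac{e^{-w_js}r_\perp x^H+e^{w_js}xr_\perp^H}{N_m^2}$$
satisfy both constraints, and
$$\sum_j\|B_j\|_F^2=\frac{(\re f)^2}{C_m^2}+\frac{(\im f)^2}{S_m^2}+\frac{2\|r_\perp\|^2}{N_m^2}\le3\nu_P^2.$$
\eop

For a unit vector $y$ we have $\im y^HF(\theta+is)y=s\,y^HF'(\theta)y+O(s^2)$, uniformly in $y$. Hence, if the unit vectors $x_s$ tend to $x$ as $s\to0$ with $s\neq0$, then
\begin{equation}\label{lim}
\nu_P(\theta+is,x_s)\longrightarrow\max\Big\{\frac{\|F(\theta)x\|}{\sqrt{m+1}},\ \frac{|x^HF'(\theta)x|}{\kappa_m}\Big\}.
\end{equation}
So just off the unit circle the structured error detects $x^HF'(\theta)x$, and the ratio $\eta^\bS_M/\eta$ can be arbitrarily large. The next theorem shows that this cannot happen in every direction.

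\begin{theorem}\label{sector}
Let $P$, $\rho$ and $\Omega$ be as in Theorem~\ref{cong}, and let $\omega\in\Omega$. For all $\lam=e^{i(\theta+is)}$ with $|\theta-\omega|\le\rho/4$ and all unit $x$,
$$\eta^\bS_M(\lam,x,P)\lesssim n^2\,\eta(\lam,x,P).$$
\end{theorem}

\pf We claim that
\begin{equation}\label{imf}
|\im f|\le4|s|\,\|r\|/\rho.
\end{equation}
This is trivial for $|s|\ge\rho/4$. Otherwise $|\zeta-\omega|\le\rho/2$, and Cauchy's estimate gives $\|T(\overline\zeta)-T(\zeta)\|\le4|s|/(3\rho)$. Put $y:=T(\zeta)x$. Since $r=T(\overline\zeta)^HF(\omega)y$, we have $\|F(\omega)y\|\le\frac32\|r\|$. In
$$f=y^HF(\omega)y+\big((T(\overline\zeta)-T(\zeta))x\big)^HF(\omega)y$$
the first term is real, and (\ref{imf}) follows.

For $0<|s|\le1/m$, Lemma~\ref{NS} and (\ref{imf}) give $|\im f|/S_m\lesssim\|r\|/(m^{3/2}\rho)\asymp n^2\eta$. For $|s|\ge1/m$ the same lemma gives $\nu_P\asymp\eta$, and for $s=0$ we have $\nu_P=\eta$. Now apply Lemma~\ref{be}. \eop

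\subsection{An extremal polynomial}

The polynomial in the next theorem has only $mn$ eigenvalues. Nevertheless $x^HF'(\theta)x$ exceeds $\|F(\theta)x\|$ by a factor of order $mn^2$ along a path that goes all the way around the circle.

\begin{theorem}\label{loop}
Let $m=2k\geq2$, $n\ge100$ and $b:=\lfloor(n-1)/9\rfloor$. There are a regular $P\in\bS$ of size $n$ and degree $m$, and a continuous path of real $\theta$ and unit $x$, along which
\begin{equation}\label{K}
x^HF'(\theta)x>K\|F(\theta)x\|,\qquad K:=kb^2/4.
\end{equation}
The path starts at $\theta=0$ and ends at $\theta=2\pi$ with the same vector $x$. Moreover, $F$ has a $1\times1$ direct summand $\Gamma\sin(k\theta)$ with $\Gamma>0$.
\end{theorem}

\pf Note that $b\ge11$. First let $k=1$. For $t=1:b$ put
$$\theta_t:=\frac{2\pi t}b,\qquad I_t:=\Big[\theta_t-\frac{2\pi}b,\ \theta_t\Big],\qquad c_t:=\Big(1+\frac1b\Big)e^{i(\theta_t-\pi/b)},\qquad j_t:=2b+2t.$$

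\emph{Step 1: prescribed minors.} For $j=0:4b$ let $\chi_j(z):=(z-c_t)^j$ if $j=j_t$ for some $t$, and $\chi_j(z):=z^j$ otherwise. There is an upper Hessenberg matrix $Y$ of order $4b$, with unit subdiagonal, such that the leading principal minors of $W(z):=zI-Y$ are the $\chi_j$ (see \cite{PS}). Indeed, these minors obey $\chi_j=z\chi_{j-1}-\sum_{l\le j}y_{lj}\chi_{l-1}$. Since $\chi_0,\dots,\chi_{j-1}$ form a basis of the polynomials of degree less than $j$, this determines column $j$ of $Y$.

Fix $t$, write $j=j_t$, and let $z=e^{i\theta}$ with $\theta\in I_t$. The pivot
$$d(\theta):=\frac{\chi_j(z)}{\chi_{j-1}(z)}=\frac{(z-c_t)^j}{z^{j-1}}$$
does not vanish. Since $|z-c_t|\le(\pi+1)/b$, we have
\begin{equation}\label{logd}
\Big|\frac{d'(\theta)}{d(\theta)}\Big|=\Big|\frac{jz}{z-c_t}-(j-1)\Big|\ge2b\Big(\frac b{\pi+1}-1\Big)>0.3\,b^2.
\end{equation}
As $\chi_{j-1}(z)\ne0$, there are unique vectors $u(\theta)$ and $w(\theta)$, supported on the first $j$ coordinates and with $j$-th entry $1$, such that the first $j-1$ entries of $Wu$ and of $W^Tw$ vanish. The $j$-th entries of $Wu$ and $W^Tw$ equal $d$, and $w^TWu=d$. The derivatives $u'$ and $w'$ are supported on the first $j-1$ coordinates. Hence $w^T(\partial_\theta W)u=d'$.

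\emph{Step 2: grading.} For small $\epsilon>0$ let $E:=\diag(\epsilon,\epsilon^2,\dots,\epsilon^{4b})$. For real $\theta$ define
$$F_0(\theta):=\begin{bmatrix}0&EW(e^{i\theta})E\\EW(e^{i\theta})^HE&0\end{bmatrix},$$
and for $\theta\in I_t$ define
$$y_t(\theta):=\epsilon^j\begin{bmatrix}(d'/|d'|)\,E^{-1}\overline w\\E^{-1}u\end{bmatrix}.$$
Then $y_t$ is continuous and $y_t^HF_0'y_t=2\epsilon^{2j}|d'|$. As $\epsilon\to0$, uniformly on $I_t$,
$$\|y_t\|\to\sqrt2,\qquad\epsilon^{-2j}\|F_0y_t\|\to\sqrt2\,|d|.$$
By (\ref{logd}) we may fix $\epsilon$ so small that, for every $t$, the vector $x_t:=y_t/\|y_t\|$ satisfies $x_t^HF_0'x_t>(b^2/4)\|F_0x_t\|$ on $I_t$.

\emph{Step 3: joining the arcs.} Let $\Gamma$ be the maximum of $x_t^HF_0'x_t$ over all $t$ and $\theta\in I_t$. Put
$$F_1(\theta):=F_0(\theta)\oplus\Gamma\,\diag\big(\sin(\theta-\theta_1),\dots,\sin(\theta-\theta_b)\big)\oplus I_{n-9b}.$$
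This is a Hermitian trigonometric polynomial of degree one with $\det F_1\not\equiv0$. Extend the $x_t$ by zeros, and let $e_t$ be the coordinate vector of the summand $\Gamma\sin(\theta-\theta_t)$.

At $\theta=\theta_t$, let $x$ be either $x_t(\theta_t)$ or $x_{t+1}(\theta_t)$, where $x_{b+1}(2\pi)$ means $x_1(0)$. For $y=x\cos\phi+e_t\sin\phi$ with $0\le\phi\le\pi/2$ we have
$$y^HF_1'y=x^HF_1'x\,\cos^2\phi+\Gamma\sin^2\phi\ge x^HF_1'x,\qquad\|F_1y\|\le\|F_1x\|.$$
So we can pass from $x_t$ to $x_{t+1}$ through $e_t$ without violating (\ref{K}). This produces a path that starts at $(0,e_b)$ and ends at $(2\pi,e_b)$.

For general $k$, take $F(\theta):=F_1(k\theta)$ and run through the path $k$ times, dividing the angle by $k$. The summand with $t=b$ becomes $\Gamma\sin(k\theta)$. \eop

\begin{remark}\rm
Theorems \ref{cong} and \ref{sector} are sharp in order. The path visits every $\theta$. By (\ref{lim}), the supremum of $\eta^\bS_M/\eta$ over any ray from the origin is at least $b^2/4\ge n^2/400$ for this $P$. If the conclusion of Theorem~\ref{cong} holds at some real $\omega$ with radius $\rho'$, then (\ref{imf}) holds with $\rho'$. Letting $s\to0$ in it gives $\rho'\le4/K\lesssim1/(mn^2)$.
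\end{remark}

\section{Structured backward error and palindromic linearizations}\label{s4}

Let $P\in\bS$ be regular, and let $L$ be an $H$-palindromic pencil of any size. Let $Z$ be a continuous map that sends each pair $(\lam,x)$, with $\lam\ne0$ and $\|x\|=1$, to a nonzero vector of the size of $L$. The \emph{distortion} $\cD_M(P,L,Z)$ is the infimum of $\beta/\alpha$ over all $\alpha,\beta>0$ for which (\ref{two}) holds with $\eta^\bS=\eta^\bS_M$. It is infinite if there are no such constants.

\subsection{Arbitrary pencils}

\begin{theorem}\label{any}
Let $m\geq2$ be even, let $n\ge100$, and let $P$ be the polynomial of Theorem~\ref{loop}. For every $H$-palindromic pencil $L$ and every continuous $Z$,
$$\cD_M(P,L,Z)\ge n^2/1000.$$
The bound $\beta/\alpha\ge n^2/1000$ holds even if the second inequality in (\ref{two}) is assumed only for $|\lam|=1$.
\end{theorem}

\pf We may assume $\|Z\|=1$. Along the path of Theorem~\ref{loop}, put $z:=Z(e^{i\theta},x)$. The real number $z^HG'(\theta)z$ varies continuously. The vector $z$ is the same at both ends, so by (\ref{per}) this number takes opposite values there. Hence the path contains a point $(\theta,x)$ with
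$$z^HG'(\theta)z=0.$$
At this point, Lemma~\ref{be} and the second inequality in (\ref{two}) give
$$\frac{\|G(\theta)z\|}{\sqrt2}\le\sqrt3\,\beta\,\frac{\|F(\theta)x\|}{\sqrt{m+1}}.$$
Now apply the first inequality in (\ref{two}) at $(e^{i(\theta+is)},x)$ and let $s\to0$. By Lemma~\ref{be}, the continuity of $Z$, and (\ref{lim}) for both $P$ and $L$,
$$\alpha\,\frac{x^HF'(\theta)x}{\kappa_m}\le\sqrt3\,\frac{\|G(\theta)z\|}{\sqrt2}\le3\beta\,\frac{\|F(\theta)x\|}{\sqrt{m+1}}.$$
With (\ref{K}) this yields
\begin{equation}\label{ab}
\alpha K\le\frac{3\beta\kappa_m}{\sqrt{m+1}}=\beta\sqrt{3k(k+1)}\le\sqrt6\,k\beta.
\end{equation}
Since $b\ge n/10$, we obtain $\beta/\alpha\ge b^2/(4\sqrt6)>n^2/1000$. \eop

\begin{remark}\rm
The loss is not caused by poor approximate eigenpairs. The proof uses only pairs arbitrarily close to the path. Their structured backward errors are $O(\Gamma)$, and $\Gamma\to0$ as $\epsilon\to0$, while $\nrm P_M\ge1$.

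Linear growth in $n$ occurs without any grading. Take $m=2$, $n\ge5$ and $F(\theta)=\diag\big(\sin(\theta-2\pi t/n)\big)_{t=1}^n$. Rotate $x$ from one coordinate vector to the next while $\theta$ moves from $2\pi t/n$ to $2\pi(t+1)/n$. Then (\ref{K}) holds for every $K<\cot(2\pi/n)$, and (\ref{ab}) gives $\cD_M\ge\cot(2\pi/n)/\sqrt6$.
\end{remark}

\subsection{Pencils in $\bL_1(P)$}

From now on $m\ge2$ and $Z(\lam,x)=\Lambda_{m-1}\otimes x$, and we write $\cD_M(P,L)$. The space $\bL_1(P)$ consists of the pencils with $L(\lam)(\Lambda_{m-1}\otimes I)=v\otimes P(\lam)$ for some ansatz vector $v\in\C^m$. We need the following facts from \cite{MMMM}, valid for regular $P\in\bS$.
\begin{itemize}
\item The ansatz vector of an $H$-palindromic $L\in\bL_1(P)$ satisfies $v_{m+1-l}=\overline v_l$. Each such $v$ belongs to exactly one $H$-palindromic $L\in\bL_1(P)$.
\item For $v\neq0$, this $L$ is a linearization of $P$ if and only if no root of $\sum_lv_l\lam^{l-1}$ is an eigenvalue of $P$. Here $\infty$ counts as a root if $v_m=0$.
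\end{itemize}
We encode $v$ by
$$q(\zeta):=e^{-i(m-1)\zeta/2}\sum_{l=1}^mv_le^{i(l-1)\zeta}.$$
The condition on $v$ says that $q$ is real on $\R$. For even $m$ we have $q(\theta+2\pi)=-q(\theta)$, so $q$ must have a real zero.

Let $z$ be the unit vector along $\Lambda_{m-1}\otimes x$. Since $\|\Lambda_{m-1}\|=e^{-(m-1)s/2}N_{m-1}$, the ansatz identity gives $\|G(\zeta)z\|=\|v\|\|r\|/N_{m-1}$ and $z^HG(\zeta)z=q(\overline\zeta)f/N_{m-1}^2$. So the quantity (\ref{nu}) for $L$ is
\begin{equation}\label{nuL}
\nu_L=\max\Big\{\frac{\|v\|\,\|r\|}{N_{m-1}N_1},\ \frac{|\im(q(\overline\zeta)f)|}{N_{m-1}^2S_1}\Big\}.
\end{equation}

\begin{lemma}\label{cmp}
Suppose that $\|v\|\asymp1$ and that $|q|\lesssim1$ on $\R$. Then, for all $\zeta$ and all unit $x$,
$$\eta(\lam,x,P)+|q(\theta)|\,\nu_P\ \lesssim\ \nu_L\ \lesssim\ \sqrt m\,\nu_P.$$
\end{lemma}

\pf We use Lemma~\ref{NS} throughout. The first entry in (\ref{nuL}) is $\asymp\eta$, which settles the case $s=0$. Denote the second entry by $\xi$. The maximum principle for $\sum_lv_l\lam^{l-1}$, together with $q(\overline\zeta)=\overline{q(\zeta)}$, gives $|q(\zeta)|\lesssim e^{(m-1)|s|/2}$.

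Let $|s|\ge1/m$ and $\tau:=\min\{1,|s|\}$. Then $\nu_P\asymp\eta$, and
$$\xi\lesssim\frac{\sqrt\tau\,\|r\|}{N_{m-1}S_1}\lesssim\frac{\|r\|}{\sqrt\tau\,N_{m-1}N_1}\lesssim\sqrt m\,\eta.$$
Both assertions follow.

Let $0<|s|\le1/m$. Cauchy's estimate gives $q(\overline\zeta)=q(\theta)+O(m|s|)$. Hence
$$\xi\asymp\Big|\frac{q(\theta)\,\im f}{m|s|}+O(\|r\|)\Big|,\qquad\frac{|\im f|}{m|s|}\asymp\sqrt m\,\frac{|\im f|}{S_m},\qquad\|r\|\asymp\sqrt m\,\eta.$$
These relations imply $\xi\lesssim\sqrt m\,\nu_P$ and $|q(\theta)|\,|\im f|/S_m\lesssim\xi/\sqrt m+\eta\lesssim\nu_L$. \eop

For $\omega\in\R$, let $L_\omega$ be the $H$-palindromic pencil in $\bL_1(P)$ that corresponds to
$$q(\theta)=\begin{cases}2+\cos\big(\frac{m-1}2(\theta-\omega)\big)&\text{if $m$ is odd},\\[4pt]
\displaystyle\sum_{l=1}^{m/2}\frac1l\sin\big((l-\tfrac12)(\theta-\omega)\big)&\text{if $m$ is even}.\end{cases}$$
In both cases $\|v\|\asymp1$ and $|q|\lesssim1$; for even $m$ see Lemma~\ref{saw}. As $v_1v_m\ne0$, the roots of $\sum_lv_l\lam^{l-1}$ are $e^{i\omega}$ times fixed nonzero complex numbers. So $L_\omega$ is a linearization of $P$ for all but finitely many $\omega\in[0,2\pi)$.

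\begin{theorem}\label{main}
Let $m\ge2$ and $n\ge1$. Put $\gamma:=\sqrt m$ if $m$ is odd, and $\gamma:=\sqrt m\,n^2$ if $m$ is even.
\begin{enumerate}
\item[(i)] Let $P\in\bS$ be regular, of size $n$ and degree $m$. For a set of $\omega\in[0,2\pi)$ of measure at least $\pi/2$, the pencil $L_\omega$ is a linearization of $P$ and $\cD_M(P,L_\omega)\lesssim\gamma$.
\item[(ii)] There is a regular $P\in\bS$ of size $n$ and degree $m$ such that $\cD_M(P,L)\gtrsim\gamma$ for every $H$-palindromic $L\in\bL_1(P)$.
\end{enumerate}
\end{theorem}

\pf (i) By Lemmas \ref{be} and \ref{cmp}, we may take $\beta\asymp\sqrt m$ in (\ref{two}). If $m$ is odd, then $q\ge1$ on $\R$, and we may take $\alpha\asymp1$.

Let $m$ be even and $\omega\in\Omega$. Choose $\theta$ with $|\theta-\omega|\le\pi$. If $|\theta-\omega|\ge\rho/4$, Lemma~\ref{saw} gives $|q(\theta)|\gtrsim m\rho\asymp n^{-2}$, so $\nu_P\lesssim n^2\nu_L$ by Lemma~\ref{cmp}. If $|\theta-\omega|\le\rho/4$, then Theorem~\ref{sector} and Lemma~\ref{cmp} give $\nu_P\lesssim n^2\eta\lesssim n^2\nu_L$. So we may take $\alpha\asymp n^{-2}$.

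(ii) If $m$ is even and $n\ge100$, take $P$ from Theorem~\ref{loop}. Otherwise take $F(\zeta)=\sin(m\zeta/2)I_n$. In both cases $F$ has a direct summand $\Gamma\sin(m\zeta/2)$ with $\Gamma>0$. Let $e$ be its coordinate vector. If $v=0$ the distortion is infinite, so assume $\|v\|=1$, and suppose that (\ref{two}) holds.

For $|\lam|=1$, formula (\ref{nuL}) and Lemma~\ref{NS} give $\nu_L\le\nu_P$. Thus the second inequality in (\ref{two}) holds on the unit circle with the constant $\sqrt3$. It follows that $\alpha\le\sqrt3$. For even $m$ and $n\ge100$, Theorem~\ref{any} improves this to $\alpha\lesssim n^{-2}$. In all cases $\alpha\lesssim\sqrt m/\gamma$.

The discrete Parseval identity gives $\sum_{l=1}^mq(2\pi l/m)^2=m$. Hence $|q(\theta)|\ge1$ at some $\theta=2\pi l/m$. At $\zeta=\theta+is$ and $x=e$ we have $\|r\|=|f|$ and $f=\pm i\Gamma\sinh(ms/2)$. Letting $s\to0$ in (\ref{nu}) and (\ref{nuL}),
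$$\nu_P\to\frac{\Gamma m}{2\kappa_m},\qquad\nu_L\to\frac{\Gamma|q(\theta)|}{\sqrt2}.$$
Therefore $\beta\gtrsim\kappa_m/m\asymp\sqrt m$, and $\beta/\alpha\gtrsim\gamma$. \eop

Theorem~\ref{any} assumes that one pencil serves for all $\lam$. The loss disappears if we may switch between two.

\begin{corollary}\label{twop}
Let $P\in\bS$ be regular of even degree $m\geq2$. For all but finitely many $\omega\in[0,2\pi)$, both $L_\omega$ and $L_{\omega+\pi}$ are linearizations of $P$. Given $\lam\neq0$, let $L=L_\omega$ if $\re(e^{-i\omega}\lam)\le0$, and $L=L_{\omega+\pi}$ otherwise. Then, for all unit $x$,
$$\eta^\bS_M(\lam,x,P)\lesssim\eta^\bS_M(\lam,\Lambda_{m-1}\otimes x,L)\lesssim\sqrt m\,\eta^\bS_M(\lam,x,P).$$
\end{corollary}

\pf For the selected pencil, $\theta$ is at distance at least $\pi/2$ from the real zeros of $q$. So $|q(\theta)|\gtrsim1$ by Lemma~\ref{saw}. Apply Lemmas \ref{be} and \ref{cmp}. \eop

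The corollary is an $H$-palindromic counterpart of the rule in \cite{A}, which selects a $T$-palindromic or a $T$-anti-palindromic pencil by the sign of $\re\lam$. Passing from $L$ to the $H$-anti-palindromic pencil $iL$ changes no backward error. What makes our two pencils complement each other is that their ansatz polynomials vanish at opposite points of the unit circle.

\section{Conclusion}

For regular $H$-palindromic polynomials we have determined, up to absolute constants, the worst-case distortion of structured eigenpair backward errors by the best structured linearization in $\bL_1(P)$. It is $\sqrt m$ in odd degree and $\sqrt m\,n^2$ in even degree. In even degree, the factor $n^2$ persists for all $H$-palindromic pencils and all continuous correspondences of eigenvectors, and a second linearization removes it. We have not decided whether pencils outside $\bL_1(P)$ can avoid the factor $\sqrt m$.

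\appendix
\section{Appendix}

\begin{lemma}\label{NS}
Let $m\ge2$ and $\tau:=\min\{1,|s|\}$.
\begin{enumerate}
\item $N_m\le N_{m-1}N_1\le\sqrt2\,N_m$.
\item If $|s|\le1/m$, then $N_m\asymp N_{m-1}\asymp\sqrt m$, $S_m\asymp m^{3/2}|s|$ and $S_1\asymp|s|$.
\item If $|s|\ge1/m$, then $S_m\asymp N_m$, $N_{m-1}^2\gtrsim e^{(m-1)|s|}/\tau$ and $S_1\gtrsim\tau N_1$.
\end{enumerate}
\end{lemma}

\pf Part 1 follows from $N_{m-1}^2N_1^2=2N_m^2-2\cosh(ms)$ and $2\cosh(ms)\le N_m^2$. In part 2 we have $|w_js|\le1/2$, so $e^{-2w_js}\asymp1$ and $|\sinh(w_js)|\asymp|w_js|$. For part 3, note that $N_m^2=m+1+2S_m^2$ and $S_m^2\ge\kappa_m^2s^2\ge(m+1)/12$. The other two bounds follow from $N_{m-1}^2=\sinh(ms)/\sinh s$, $N_1^2=2\cosh s$ and $S_1^2=\cosh s-1$. \eop

\begin{lemma}\label{saw}
Let $k\geq1$ and $Q(t):=\sum_{l=1}^kl^{-1}\sin((l-\frac12)t)$. Then $|Q|$ is even and $2\pi$-periodic, and
$$\min\{1,kt\}\lesssim Q(t)\lesssim1\qquad\text{for }0<t\le\pi.$$
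\end{lemma}

\pf The symmetries are clear. Put $a_p:=1/(p(p+1))$ for $p<k$, and $a_k:=1/k$, so that $\sum_{p\ge l}a_p=1/l$. Summation by parts gives
$$Q(t)\sin(t/2)=\sum_{p=1}^ka_p\sin^2(pt/2).$$
The terms with $p\le2/t$ contribute at most $(t^2/4)\sum_{p\le2/t}a_pp^2\le t$. The other terms contribute at most $t/2$. As $\sin(t/2)\ge t/\pi$, we get $Q\le3\pi/2$.

Each term with $p\le\pi/t$ is at least $a_pp^2t^2/\pi^2\ge t^2/(2\pi^2)$, and there are at least $\min\{k,\pi/(2t)\}$ such terms. As $\sin(t/2)\le t/2$, we get $Q\ge\pi^{-2}\min\{kt,\pi/2\}$. \eop

\end{document}
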